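# A Short Proof that INR-Nets are Universal Approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

INR-Nets are neural networks that act on functions through integration. Wang and Golland's main theorem states that they approximate every Lipschitz map between classes of functions of bounded variation, in the mean over inputs. We derive this theorem from one elementary inequality. The approximating network is explicit and has three layers: inner products, a softmax, and a polynomial decoder. On every input, its error is at most the Lipschitz constant times the distance to the nearest of $m$ stored examples, plus $O(1/m)$. Dominated convergence finishes the proof, and no approximation theorem for finite-dimensional networks is needed. For each notion of variation that Wang and Golland define, convergence is also uniform and survives quasi-Monte Carlo integration.

## 1 Introduction

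An implicit neural representation (INR) stores a signal as a function that can be queried anywhere on its domain. Wang and Golland [16] introduced INR-Nets to learn maps whose inputs and outputs are such functions. Their main theorem (Property 2, stated formally as Theorem 1 of their Appendix B.1) says that these networks are universal approximators.

However, its proof is long. It projects functions onto finitely many samples and transports the target map and the measure to Euclidean space. It then covers the graph of each output coordinate with rectangles and builds a ReLU network for each rectangle. Finally it returns to function space through an interpolator obtained from the axiom of choice, whose specification is left open.

In this paper we replace these steps with a soft nearest-neighbor rule. The squared distance from an input $f$ to a stored function $q$ is
$$\|f\|_2^2-2\langle f,q\rangle+\|q\|_2^2 .$$
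A softmax ignores the common term $\|f\|_2^2$, so the rule needs only inner products and is already an INR-Net. Its error can be bounded at every input, whether or not the input is near a stored example.

The contributions are:

- A proof of the theorem of [16], with its vector and multi-channel variants, from one inequality (Lemma 2) and dominated convergence.
- A single explicit sequence of three-layer networks that works for all finite measures.
- Uniform error bounds on the function classes of [16], under both exact and quasi-Monte Carlo (QMC) integration.

## 2 Related Work

**Universality of INR-Nets.** The proof in [16] adapts the rectangle construction of Lu et al. [9]. The journal version [17] follows the same plan. We use the definitions of [16] and none of its lemmas.

**Approximation of operators.** Beginning with Chen and Chen [3], the usual argument restricts to a compact set of inputs, reduces to finite dimensions, and invokes the classical universal approximation theorem [5, 7, 19, 20]. Bounds in the mean then follow from a further cutoff argument [5, 7]. Krylov and Penkin [6] treat networks built from linear measurements on compact sets. Galimberti [4] obtains bounds in the mean from the Hahn–Banach theorem and uniqueness of Fourier transforms, with further steps for finite parameterization and vector outputs. Our proof uses none of these tools.

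**Averaging stored outputs.** Approximating a map by weighted averages of finitely many of its values goes back to Schauder's projection [14]. The closest uses in operator learning are by Zappala [19, 20], Oliveira and Pestov [13], and Mis et al. [10, Proposition C.1]. These arguments work on a compact set, with weights adapted to a finite cover. To reach the theorem of [16] from them, one must still supply the compact set, control the inputs outside it, and express the weights by admissible layers.

**Softmax as a nearest-neighbor rule.** Our weights are the normalized Gaussian weights of kernel regression [11, 18], a relative of Shepard interpolation [15]. In finite dimensions, Benaim [1] proved that they are universal, and Liu et al. [8] proved universality of attention by using a softmax of affine scores to select a nearby grid point. Neither the weights nor the soft-minimum estimate we apply to them is new. Our observation is that they form an INR-Net as they stand, and that the estimate, which involves neither dimension nor compactness, is enough to prove the theorem.

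## 3 Universality of INR-Nets

### 3.1 Preliminaries and Layers

Let $\Omega$ be the domain of the INRs, with normalized measure $dx$, so that $\|f\|_1\le\|f\|_2$. Let $\mathcal P$ be the span of the orthonormal polynomial basis of $L^2(\Omega)$ used in [16]. Then $L^2(\Omega)$ is separable, and $\mathcal P$ is dense in $L^2(\Omega)$ and in $L^1(\Omega)$.

An INR-Net is a directed acyclic graph of layers. We need three of the layers admitted in [16, Section 3.1]:

1. Inner products $f\mapsto\langle f,q\rangle=\int_\Omega fq\,dx$, with $q\in\mathcal P$.
2. Classical layers on vectors. We use an affine map followed by $\operatorname{softmax}(s)_i=e^{s_i}/\sum_j e^{s_j}$. Affine maps and ReLUs can be used instead (Appendix B.1).
3. The linear decoder $w\mapsto\sum_i w_ip_i$, with $p_i\in\mathcal P$.

Composing them gives networks with finitely many parameters:
$$\mathcal T(f)=\sum_{i=1}^m w_i(f)\,p_i,\qquad w(f)=\operatorname{softmax}\Big(\big(a\langle f,q_i\rangle+b_i\big)_{i=1}^m\Big). \tag{1}$$

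### 3.2 Approximation

In [16], $\mathcal G,\mathcal G'\subset L^2(\Omega)$ are classes of compactly supported functions, bounded in $L^1$. Their members satisfy a Koksma–Hlawka inequality with $V(|f|)<V^*$, for a notion of variation $V$. Appendix A recalls the three variations defined there.

**Property 1 (Universal Approximator).** *Let $\mathcal R:\mathcal G\to\mathcal G'$ be Lipschitz for the $L^1$ norm, let $\nu$ be a finite measure on any $\sigma$-algebra on $\mathcal G$, and let $\epsilon>0$. Some INR-Net $\mathcal T$ of the form (1) satisfies*
$$\int_{\mathcal G}\|\mathcal R(f)-\mathcal T(f)\|_1\,\nu(df)<\epsilon. \tag{2}$$
*If $V$ is one of the three variations of [16], the error can be made uniformly small on $\mathcal G$.*

Theorem 1 of [16] is the case of (2) in which the $\sigma$-algebra is generated by finitely many point evaluations. The error need not be measurable for such a coarse $\sigma$-algebra. We define the integral of a nonnegative function by the usual formula, as the supremum of the integrals of simple measurable functions below it. For the three variations of [16] the convention does not matter, because the uniform bound also gives (2) for the upper integral and for every extension of $\nu$.

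The full proof is in Appendix B.1. In outline:

1. Store polynomial approximations of the first $m$ terms of a dense sequence in $\mathcal G$, and of their images.
2. Scale the softmax so that the weighted mean distance from $f$ to the stored inputs exceeds the smallest distance by at most $1/m$.
3. The Lipschitz condition bounds the error by this mean distance, up to a constant factor and $O(1/m)$. Let $m\to\infty$.

### 3.3 Numerical Integration

The only integrals in (1) are $m$ inner products with fixed polynomials, so discretization can be handled after the network has been chosen.

**Property 2 (Stability under Sampling).** *For each of the three variations of [16], Property 1 remains true, including the uniform bound, when the inner products are replaced by sample means over any point set of sufficiently small discrepancy.*

This is proved in Appendix B.2.

## 4 Discussion and Limitations

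**Role of the hypotheses.** The proof of (2) uses only that $\mathcal R$ is bounded and Lipschitz. Bounded variation enters only in the uniform bound and in Property 2.

**Choice of sample points.** The proof in [16] fixes a discrepancy before building the network, whereas our threshold depends on the network. The earlier choice does not in general support a uniform bound. Appendix C gives two functions that agree on such a point set and are much more than $\epsilon$ apart.

**Network size.** For uniform approximation, the width is governed by the number of small balls needed to cover $\mathcal G$, which can be very large. Like the original theorem, the result concerns existence and says nothing about training.

## 5 Conclusion

INR-Nets are universal because they contain a soft nearest-neighbor rule. One inequality for that rule gives approximation in the mean, and uniform approximation on totally bounded classes. The Koksma–Hlawka inequality then transfers both statements to sampled networks.

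## References

[1] M. Benaim. On functional approximation with normalized Gaussian units. *Neural Computation*, 6(2):319–333, 1994.

[2] L. Brandolini, L. Colzani, G. Gigante, and G. Travaglini. On the Koksma–Hlawka inequality. *Journal of Complexity*, 29(2):158–172, 2013.

[3] T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Transactions on Neural Networks*, 6(4):911–917, 1995.

[4] L. Galimberti. $L^p$ approximation results for infinite dimensional neural networks. arXiv:2608.08230, 2026.

[5] N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, and A. Anandkumar. Neural operator: Learning maps between function spaces. arXiv:2108.08481, 2021.

[6] A. Krylov and M. Penkin. Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities. arXiv:2602.03290, 2026.

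[7] S. Lanthaler, Z. Li, and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.

[8] H. Liu, J. Y.-C. Hu, Z. Song, and H. Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.

[9] Z. Lu, H. Pu, F. Wang, Z. Hu, and L. Wang. The expressive power of neural networks: A view from the width. *Advances in Neural Information Processing Systems*, 30, 2017.

[10] S. D. Mis, T. Teolis, I. Dokmanić, M. Lassas, and M. V. de Hoop. All roads lead to Markov kernel networks: A representation theorem for discretization-stable learning. arXiv:2611.10051, 2026.

[11] E. A. Nadaraya. On estimating regression. *Theory of Probability and Its Applications*, 9(1):141–142, 1964.

[12] H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.

[13] V. L. Oliveira and V. G. Pestov. On finite-dimensional encoding/decoding theorems for neural operators. arXiv:2602.00068, 2026.

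[14] J. Schauder. Der Fixpunktsatz in Funktionalräumen. *Studia Mathematica*, 2:171–180, 1930.

[15] D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *Proceedings of the 23rd ACM National Conference*, 517–524, 1968.

[16] C. J. Wang and P. Golland. Deep learning on implicit neural datasets. Preprint, 2022.

[17] C. J. Wang and P. Golland. Discretization invariant networks for learning maps between neural fields. *Transactions on Machine Learning Research*, 2023. arXiv:2206.01178.

[18] G. S. Watson. Smooth regression analysis. *Sankhyā, Series A*, 26(4):359–372, 1964.

[19] E. Zappala. Projection methods for operator learning and universal approximation. arXiv:2406.12264, 2024.

[20] E. Zappala. Universal approximation of continuous maps between topological vector spaces. arXiv:2609.07942, 2026.

[21] S. K. Zaremba. Good lattice points, discrepancy, and numerical integration. *Annali di Matematica Pura ed Applicata*, 73, 1966.

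# Appendix

Appendix A collects the facts about variation used for the uniform bound and for sampling. Appendix B proves Properties 1 and 2, and its proof of (2) is independent of Appendix A. Appendix C contains the example mentioned in Section 4.

## A Variation and Discrepancy

Let $Q=[0,1]^d$. The three variations of [16, Appendix A] are listed below. Each applies to continuous functions whose weak derivatives in the formula are integrable.

**(i) Hardy–Krause variation.** Here $\Omega=Q$ and
$$V(f)=\sum_{\alpha\in\{0,1\}^d}\int_Q|\partial^\alpha f(x_\alpha)|\,dx,$$
where $x_\alpha$ is $x$ with each coordinate having $\alpha_j=0$ replaced by $1$.

**(ii) Piecewise smooth functions.** Here $\Omega\subset Q$ is a Borel set of positive measure, $f$ is the restriction of a smooth function on $Q$, also written $f$, and
$$V(f)=\sum_{\alpha\in\{0,1\}^d}2^{d-|\alpha|}\|\partial^\alpha f\|_{L^1(Q)}.$$

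**(iii) Functions on manifolds.** Here $\Omega$ is a smooth compact manifold with finitely many charts $\phi_k:Q\to\Omega$ and a subordinate smooth partition of unity $\psi_k$, and
$$V(f)=c\sum_k\sum_{|\alpha|\le d}\big\|\partial^\alpha\big((\psi_kf)\circ\phi_k\big)\big\|_{L^1(Q)}.$$

Each has an associated discrepancy $D$, for which the Koksma–Hlawka inequality holds [2, 12]:
$$\Big|E_Xh-\int_\Omega h\,dx\Big|\le V(h)\,D(X). \tag{3}$$
Here $E_Xh$ is the mean of $h$ over the finite point set $X$. In case (ii), the points lie in $Q$, the function averaged is $h\mathbf 1_\Omega/|\Omega|$, and $D$ is scaled accordingly.

Define the *pieces* of $f$ to be the function $f$ on $Q$ in cases (i) and (ii), and the functions $(\psi_kf)\circ\phi_k$ in case (iii). Put
$$W(u)=\sum_{\alpha\in\{0,1\}^d}\|\partial^\alpha u\|_{L^1(Q)}.$$
On $[0,1]$, the fundamental theorem of calculus gives
$$\sup|v|\le\int|v|+\int|v'|,\qquad \int|v|\le|v(1)|+\int|v'|.$$
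Applying these in each coordinate shows that $\sup|u|\le W(u)$, and that $V$ and $W$ agree up to constant factors in case (i). In the other two cases, the terms of $W$ appear in $V$. So there is a constant $C$, independent of $f$, such that every piece $u$ of $f$ satisfies
$$\sup|u|\le W(u)\le C\,V(f). \tag{4}$$

**Remark.** The hypothesis $V(|f|)<V^*$ implies $V(f)<V^*$. Indeed, on the open set where a piece $u$ is nonzero, $\partial^\alpha u=\pm\partial^\alpha|u|$. On the zero set of $u$, its weak derivatives vanish almost everywhere. In case (i), apply this on each face of $Q$ that appears in the formula.

**Lemma 1.** *In cases (i)–(iii), a class on which $V(f)\le V^*$ is totally bounded in $L^2(\Omega)$.*

**Proof.** This is the standard averaging argument. Divide $[0,1]$ into $n$ equal intervals, and let $A_j$ average over these intervals in coordinate $j$. Each $A_j$ is a contraction in $L^1$, and $\|u-A_ju\|_1\le\|\partial_ju\|_1/n$ by the fundamental theorem of calculus. For $A=A_1\cdots A_d$, telescoping gives $\|u-Au\|_1\le W(u)/n$. By (4), every piece satisfies
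$$\|u-Au\|_2^2\le 2\sup|u|\,\|u-Au\|_1\le 2(CV^*)^2/n .$$
The functions $Au$ form a bounded subset of a finite-dimensional space. Since $n$ is arbitrary, the pieces form a totally bounded subset of $L^2(Q)$. Finally, the distance between two functions in $L^2(\Omega)$ is at most a constant times the sum of the distances between their corresponding pieces. ∎

## B Proofs

### B.1 Proof of Property 1 (Universal Approximator)

Let $\mathcal G$ be any nonempty subset of $L^2(\Omega)$, and let $\mathcal R:\mathcal G\to L^1(\Omega)$ satisfy
$$\|\mathcal R(f)\|_1\le B,\qquad\|\mathcal R(f)-\mathcal R(g)\|_1\le L\|f-g\|_2 . \tag{5}$$
The maps in Property 1 satisfy (5), because $\mathcal G'$ is bounded in $L^1$ and $\|\cdot\|_1\le\|\cdot\|_2$.

**Definition 1.** Fix a sequence $f_1,f_2,\dots$ in $\mathcal G$ that is dense for the $L^2$ norm. Given $m$, choose $q_i,p_i\in\mathcal P$ for $i\le m$ with
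$$\|q_i-f_i\|_2\le 1/m,\qquad\|p_i-\mathcal R(f_i)\|_1\le 1/m.$$
Define an INR-Net of the form (1) by
$$s_i=m^4\big(2\langle f,q_i\rangle-\|q_i\|_2^2\big),\qquad w=\operatorname{softmax}(s),\qquad\mathcal T_m(f)=\sum_{i=1}^m w_ip_i .$$
Write $e_m(f)=\|\mathcal R(f)-\mathcal T_m(f)\|_1$.

**Lemma 2.** *For every $f\in\mathcal G$,*
$$e_m(f)\le L\min_{i\le m}\|f-f_i\|_2+\frac{3L+1}{m}. \tag{6}$$

**Proof.** Put $d_i=\|f-q_i\|_2$, let $d_k$ be the smallest of these, and put $t_i=d_i-d_k\ge0$. Since $s_i=m^4(\|f\|_2^2-d_i^2)$,
$$w_i\le e^{s_i-s_k}=e^{-m^4(d_i^2-d_k^2)}\le e^{-(m^2t_i)^2}.$$
As $ze^{-z^2}\le1$, we get $w_it_i\le m^{-2}$. Summing over $i$ gives
$$\sum_iw_id_i\le d_k+1/m. \tag{7}$$
By (5) and the triangle inequality, $\|\mathcal R(f)-p_i\|_1\le Ld_i+(L+1)/m$. The weights are nonnegative and sum to one, so
$$e_m(f)\le\sum_iw_i\|\mathcal R(f)-p_i\|_1\le Ld_k+\frac{2L+1}{m}.$$
Finally, $d_k\le\min_{i\le m}\|f-f_i\|_2+1/m$. ∎

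**Theorem 1 (Single-Channel Maps).** *Under (5):*

*(a) $\int_{\mathcal G}e_m\,d\nu\to0$ for every finite measure $\nu$ on any $\sigma$-algebra on $\mathcal G$.*

*(b) If $\mathcal G$ is totally bounded in $L^2$, then $\sup_{\mathcal G}e_m\to0$.*

**Proof.** (a) By (6) and density, $e_m\to0$ pointwise. Also $e_m\le2B+1$, because $\mathcal T_m(f)$ is a convex combination of the $p_i$. Apply dominated convergence. If $e_m$ is not measurable, apply it instead to simple functions $0\le\varphi_m\le e_m$ with $\int\varphi_m\,d\nu\ge\int e_m\,d\nu-1/m$.

(b) Given $r>0$, cover $\mathcal G$ by finitely many open balls of radius $r$ centered in $\mathcal G$. Each contains some $f_i$. So for all large $m$, the minimum in (6) is at most $2r$ throughout $\mathcal G$. ∎

Part (a) gives (2). Part (b), with Lemma 1 and the remark before it, gives the uniform bound. This proves Property 1.

**Remark (ReLU in place of softmax).** Put $a_i=1+s_i-\max_js_j$, computing the maximum with $\max(x,y)=x+\operatorname{ReLU}(y-x)$. Define successively
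$$w_i=\operatorname{ReLU}(a_i-w_1-\dots-w_{i-1}).$$
By induction, $w_1+\dots+w_i=\max(0,a_1,\dots,a_i)$, so the weights sum to one. If $w_i>0$, then $a_i>0$, and hence $m^4t_i^2\le s_k-s_i<1$. Thus (7) holds, and the rest of the proof is unchanged.

**Corollary 1 (Vectors and Multiple Channels).** *Theorem 1 also holds with inputs in $L^2(\Omega;\mathbb R^c)$ or $\mathbb R^n$, and outputs in $L^1(\Omega;\mathbb R^{c'})$ or $\mathbb R^{n'}$.*

**Proof.** The proof used only a separable inner product space of inputs and a normed space of outputs. Take $q_i$ and $p_i$ to be tuples of polynomials or vectors, as appropriate. ∎

In each of these input spaces, the $L^1$ or $\ell^1$ norm is at most a constant times the Hilbert norm. So the Lipschitz hypotheses in Corollaries 1, 3 and 4 of [16] imply the one in (5), and those results follow. Corollary 2 of [16] uses Lebesgue measure on $\mathbb R^n$, and its proof takes the map to be compactly supported. We state that assumption explicitly.

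**Corollary 2 (Lebesgue Measure on Vector Inputs).** *If $\mathcal R:\mathbb R^n\to L^1(\Omega)$ is Lipschitz and compactly supported, then for every $\epsilon>0$ some INR-Net $\mathcal T$ satisfies $\int_{\mathbb R^n}\|\mathcal R(z)-\mathcal T(z)\|_1\,dz<\epsilon$.*

**Proof.** Suppose $\mathcal R$ vanishes outside $[-a,a]^n$, and let $K=[-a-1,a+1]^n$. The cutoff
$$\chi(z)=\operatorname{ReLU}\Big(1-\sum_j\operatorname{ReLU}(|z_j|-a)\Big)$$
takes values in $[0,1]$, vanishes outside $K$, and satisfies $\chi\mathcal R=\mathcal R$. Build $\mathcal T_m$ on $K$. The integrated error of $\chi\mathcal T_m$ is at most $|K|\sup_Ke_m$, which tends to zero by Theorem 1(b) and Corollary 1. ∎

The journal version [17] states the theorem on all functions of finite variation, where $\mathcal R$ may be unbounded. The next corollary covers this case under an integrability condition, which is necessary for approximation by networks with bounded outputs.

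**Corollary 3 (Unbounded Maps).** *Let $\nu$ be a finite Borel measure on $\mathcal G$. Then (2) can still be achieved if the first condition in (5) is replaced by $\int\|\mathcal R(f)\|_1\,\nu(df)<\infty$.*

**Proof.** Compose $\mathcal R$ with the radial retraction onto the ball of radius $B$ in $L^1$, which is 2-Lipschitz. This changes $\mathcal R(f)$ by $\max(\|\mathcal R(f)\|_1-B,0)$ in norm, and the integral of this change is below $\epsilon/2$ for large $B$. Apply Theorem 1(a) to the composed map. ∎

### B.2 Proof of Property 2 (Stability under Sampling)

For a network $\mathcal T$ of the form (1), let $\mathcal T^X$ be the network with each $\langle f,q_i\rangle$ replaced by $E_X(fq_i)$. It reads $f$ only on $X$.

**Theorem 2.** *In cases (i)–(iii), there is a constant $C_{\mathcal T}$ such that, for every $f$ of finite variation and every point set $X$,*
$$\|\mathcal T(f)-\mathcal T^X(f)\|_1\le C_{\mathcal T}\,V(f)\,D(X).$$

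**Proof.** Each $q_i$ is smooth, so the Leibniz rule gives $V(fq_i)\le C_iV(f)$. In case (i), apply the rule to the equivalent norm $W$. By (3), sampling changes the $i$th inner product by at most $C_iV(f)D(X)$. The remaining layers form a Lipschitz map from $\mathbb R^m$ to $L^1(\Omega)$. ∎

Given $\eta>0$, use Property 1 to choose $\mathcal T$ with uniform error below $\eta/2$. Then $\mathcal T^X$ has uniform error below $\eta$ whenever $C_{\mathcal T}V^*D(X)<\eta/2$. Taking $\eta\,\nu(\mathcal G)<\epsilon$ proves Property 2.

## C Additional Analysis

The proof in [16] fixes a point set with
$$D(X)=\frac{\epsilon}{12(M+2)V^*},$$
where $M$ is the larger of $1$ and the Lipschitz constant. The proof of its Lemma 1 asserts that two members of $\mathcal G$ that agree on $X$ are within $\epsilon/(6(M+2))$ in $L^1$. We show that this can fail in dimension two.

Let $F_r$ be the Fibonacci numbers, and put $N=F_{2r}$ and $k=F_r$, so that $k$ has order $\sqrt N$. The lattice
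$$X=\big\{\big(j/N,\ (jF_{2r-1}/N)\bmod 1\big):0\le j<N\big\}$$
has star discrepancy $O(\log N/N)$ [12, 21]. The identity $F_{2r-1}F_r-F_{2r}F_{r-1}=(-1)^{r-1}F_r$ shows that $ky\equiv\pm kx\pmod 1$ for every $(x,y)\in X$. Hence the positive functions
$$f(x,y)=2+\frac{\cos2\pi kx}{k},\qquad g(x,y)=2+\frac{\cos2\pi ky}{k}$$
agree on $X$. Their variations in the sense of (i) are at most $7$, while $\|f-g\|_1=8/(\pi^2k)$.

Take $\mathcal G=\mathcal G'=\{f,g\}$, $V^*=8$, and $\mathcal R$ the identity. The tolerance corresponding to $X$ is $\epsilon=288\,D(X)=O(\log N/N)$. Any map that reads only $X$ has error at least $4/(\pi^2k)$ on $f$ or on $g$, and this exceeds $\epsilon$ for large $r$.

The example affects only that intermediate step. The statement of the theorem in [16] does not restrict the network to this point set, and Property 1 establishes it.
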